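\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Lyapunov stability of splay states in finite networks of quadratic integrate-and-fire neurons with nonincreasing excitatory pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splay states are studied in fully coupled networks of $N\ge3$ identical excitable quadratic integrate-and-fire neurons. The synaptic pulse is any bounded, nonnegative, nonincreasing function that decays at least exponentially. This covers exponential pulses, and step pulses with any number of overlaps. We show that stability is governed by one number $\Gamma$, the normalized slope of the response of a single neuron to a regular spike train. For $\Gamma>1$ the splay state is unstable. For $\Gamma<1$ it is Lyapunov stable, and all nearby solutions converge exponentially to periodic ones. In the latter case there are exactly $N-2$ neutral directions, except at explicit resonances, where there are $N$. A stable splay state exists above a coupling strength that is independent of $N$ and of the pulse shape. For step pulses we prove that there is no splay state below a critical amplitude, and that above it there is exactly one stable splay state and at most one unstable one. Dipoppa, Krupa, Torcini and Gutkin had obtained at least $N-2$ neutral directions for non-overlapping step pulses, with Lyapunov stability as an assumption.
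\end{abstract}

\section{Introduction}
The stability of asynchronous firing is best understood for infinitely many neurons, where it can be decided from a population equation \cite{AvV,HM}. For quadratic integrate-and-fire (QIF) and theta neurons this equation reduces to a few macroscopic variables, also in the presence of synaptic delays \cite{MPR,DMP,BFKM}. A finite network, however, has further modes on the time scale of one interspike interval, and these can change the answer \cite{ZLPT}.

The finite counterpart of asynchronous firing is the \emph{splay state}, in which the neurons fire in turn at equal intervals. For general velocity fields its Floquet spectrum has been investigated numerically and by expansions in $1/N$ \cite{CPT,OPT1,OPT2}. QIF networks are degenerate from this point of view, since they possess the $N-3$ constants of motion of Watanabe and Strogatz \cite{WS}; see \cite{Laing} for a study of theta neurons on this basis. Ronge, Zaks and Pereira \cite{RZP} proved that certain systems with these constants have an attracting continuum of periodic orbits containing a splay state. Their theorem concerns sufficiently large $N$ and smooth, instantaneous coupling through the Kuramoto order parameter.

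Our starting point is the work of Dipoppa, Krupa, Torcini and Gutkin \cite{DKTG} on excitable QIF neurons coupled by step pulses. They proved that, if the pulses do not overlap and the splay state is Lyapunov stable, then at least $N-2$ Floquet multipliers have modulus one \cite[Appendix C]{DKTG}. Numerically, they found at most two splay states, the faster one marginally stable and surrounded by periodic solutions. They asked for a proof of Lyapunov stability, for a rigorous treatment of overlapping pulses, and for an explanation of the periodicity. To our knowledge these questions have remained open.

In this paper we answer them, the last one in a neighbourhood of the splay state, for every $N\ge3$ and every step amplitude except a single threshold value. The stability criterion holds for all bounded nonincreasing excitatory pulses with exponential decay, and it needs neither weak coupling nor large $N$. We also find that the count of $N-2$ neutral directions, reported in \cite{DKTG} for any number of overlaps, has exceptions at an explicit sequence of amplitudes.

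Three known ideas are used. The first is the classical passage from a Riccati equation to Hill's equation. The second is the interpretation of the Watanabe--Strogatz constants as cross-ratios \cite{Goebel,MMS}, which also label the periodic orbits in \cite{RZP}. The third is linearization with respect to the firing times \cite{BC}. The main new steps are an exact factorization of the characteristic function and a proof that, for $\Gamma<1$, no oscillatory instability can occur.

In \S2 we define the model and state the theorems. The event-driven map is set up in \S3 and linearized in \S4. Nonlinear stability and the surrounding periodic solutions are treated in \S5, and \S6 discusses the limits of the results. Appendix A deals with the existence and number of splay states, and Appendix B with the location of the multipliers. Appendix C contains two technical lemmas and the proof of nonlinear instability.

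\section{Model and Dynamical Regimes}
With time measured in units of the membrane time constant, the network is
\begin{equation}\label{model}
\dot v_j=v_j^2-1+I(t),\qquad I(t)=\sum_n p(t-t_n),\qquad j=1,\dots,N .
\end{equation}
A neuron fires when $v_j=+\infty$ and restarts from $-\infty$. The $t_n$ are the firing times of the whole network, and $T_n=t_{n+1}-t_n$. Throughout, $N\ge3$ and the pulse satisfies the following hypothesis.
\begin{itemize}
\item[(H)] $p\not\equiv0$ vanishes for $t<0$. On $[0,\infty)$ it is right-continuous and nonincreasing, and $0\le p(t)\le Ce^{-\gamma t}$ for some $C,\gamma>0$.
\end{itemize}
Such a pulse is a superposition of steps. There is a finite positive measure $\mu$ on $(0,\infty)$ with
\[
p=\int \mathbf 1_{[0,\sigma)}\,d\mu(\sigma),\qquad G:=N\int_0^\infty p\,dt=N\int\sigma\,d\mu(\sigma).
\]
We call $G$ the coupling strength. The step pulse of \cite{DKTG} is $p=J\mathbf 1_{[0,T_s)}$, for which $\mu=J\delta_{T_s}$.

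The \emph{state} at a firing time consists of the phases $\theta_j=2\arctan v_j$, listed in firing order, and of the past intervals. Distances are measured in the supremum norm. The initial phases and the initial past intervals may be chosen independently. For a pulse of finite duration only finitely many intervals matter near a splay state. The event-driven map takes the state at $t_n$ to the state at $t_{n+1}$. A splay state, with $t_n=nT$ and the neurons firing in turn, is a fixed point of this map, and Lyapunov stability and Floquet multipliers refer to this fixed point. In continuous time there is one more neutral direction, along the orbit.

Drive one neuron with the regular train $t_n=nT$, start it from $-\infty$ at time $0$, and let $\Pi(T)\in(0,\infty]$ be the time at which it fires. The splay states are the solutions of $\Pi(T)=NT$. We shall see that $\Pi$ is $C^1$ near each of them, and we set
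\[
\Gamma=\Pi'(T)/N .
\]
A splay state is called \emph{resonant} if $\mu$ is concentrated on the multiples of the period $NT$. For step pulses this means $T_s=kNT$ with $k$ an integer. For exponential pulses it never happens.

\begin{theorem}\label{main}
Let $N\ge3$, assume {\rm(H)}, and consider any splay state of \eqref{model}.
\begin{itemize}
\item[\rm(i)] The $N-3$ numbers $e^{2\pi ik/N}$, $2\le k\le N-2$, are Floquet multipliers. If $\Gamma<1$ and the state is not resonant, they are simple and all other multipliers lie in the open unit disc. If $\Gamma<1$ and the state is resonant, the same holds with $1\le k\le N-1$.
\item[\rm(ii)] If $\Gamma<1$, the state is Lyapunov stable. Every solution starting sufficiently close to it converges exponentially to a periodic solution in which each neuron fires once per period. Up to time shifts, these periodic solutions form a $C^1$ family of dimension $N-3$, or $N-1$ in the resonant case.
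\item[\rm(iii)] If $\Gamma>1$, there is a real multiplier larger than one, and the state is not Lyapunov stable.
\end{itemize}
\end{theorem}

The next two theorems show when the case $\Gamma<1$ occurs.

\begin{theorem}\label{exist}
Let $N\ge3$ and assume {\rm(H)}. There is no splay state if $G<2N\sin(\pi/N)$, and there is at least one if $G>2\pi$. A splay state with $\Gamma<1$ exists in each of the following cases:
\begin{itemize}
\item[\rm(a)] $G\ge 8.1$;
\item[\rm(b)] $G>2\pi$ and $N\ge N_0(G)$, where $N_0(G)$ does not depend on the pulse shape.
\end{itemize}
\end{theorem}

The value $2\pi$ is the mean-field threshold \cite{HM,DKTG}.

\begin{theorem}\label{step}
Let $N\ge3$ and $p=J\mathbf 1_{[0,T_s)}$. There is a number $J_c=J_c(N,T_s)$, with $2\sin(\pi/N)\le J_cT_s\le2\pi/N$, such that there is no splay state for $J<J_c$ and at most one for $J=J_c$. For $J>J_c$ there are one or two. The fastest has $\Gamma<1$, and the other, if present, has $\Gamma>1$. For $J>J_c$ the fastest state is resonant exactly when
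\begin{equation}\label{resJ}
J=\frac1{kN}\Big(1+\frac{k^2\pi^2}{T_s^2}\Big)\quad\text{for an integer }k>T_s/\pi .
\end{equation}
\end{theorem}

From now on we write
\[
\alpha=\pi/N,\qquad s=\sin\alpha,\qquad c=\cos\alpha\ge\tfrac12 .
\]

\section{Event-driven map}
\subsection{Firing times and cross-ratios}
The substitution $v_j=-\dot u_j/u_j$ turns \eqref{model} into a single linear equation,
\begin{equation}\label{hill}
\ddot u+qu=0,\qquad q=I-1,
\end{equation}
and neuron $j$ fires at the zeros of $u_j$. Let $U(\cdot,t')$ be the solution with value $0$ and slope $1$ at $t'$. If $f$ is a complex solution with $\im(\bar f\dot f)=1$, then $\arg f$ increases at the rate $|f|^{-2}$, and
\begin{equation}\label{Uf}
U(t,t')=|f(t)|\,|f(t')|\sin\big(\arg f(t)-\arg f(t')\big).
\end{equation}
Hence neurons with distinct phases fire in a fixed cyclic order. With $\varphi_n=\arg f(t_n)$, a solution of the network starting at $t_0$ satisfies $\varphi_{n+N}=\varphi_n+\pi$ for $n\ge0$.

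For an arbitrary spike train put $\mathbf T_n=(T_n,T_{n-1},\dots)$ and define
\begin{align*}
\Y(\mathbf T_{n+N-1})&=U(t_{n+N},t_n),\\
\X(\mathbf T_{n+2})&=\chi_n=\frac{\sin(\varphi_{n+3}-\varphi_n)\sin(\varphi_{n+2}-\varphi_{n+1})}{\sin(\varphi_{n+1}-\varphi_n)\sin(\varphi_{n+3}-\varphi_{n+2})}.
\end{align*}
The number $\chi_n$ is a cross-ratio of the four lines $\mathbb Rf(t_n),\dots,\mathbb Rf(t_{n+3})$. By \eqref{Uf} each sine may be replaced by the corresponding value of $U$, so $\chi_n$ does not depend on the choice of $f$. Along a solution of the network,
\begin{equation}\label{map}
\Y(\mathbf T_{n+N-1})=0,\qquad \chi_{n+N}=\chi_n\qquad(n\ge0).
\end{equation}
The first relation is the event-driven map, written in terms of the intervals alone. The second expresses the Watanabe--Strogatz constants of motion.

\subsection{Splay state}
Suppose that $\Pi(T)=NT$. Then $q$ is $T$-periodic, and the shift $\mathcal Su=u(\cdot+T)$ acts on the solutions of \eqref{hill} with determinant one. The zeros of $U(\cdot,0)$ are the multiples of $NT$. So this solution and its first two shifts are pairwise independent eigenvectors of $\mathcal S^N$, which is therefore scalar. Since $U(\cdot,0)$ changes sign at $NT$, we have $\mathcal S^N=-\mathrm{Id}$. Thus $\mathcal S$ has finite order and is not scalar, and its eigenvalues are non-real and of modulus one.

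Take for $f$ an eigenvector with $f(0)>0$ and $\im(\bar f\dot f)=1$. Then $f=\rho e^{i\phi}$, where
\begin{equation}\label{floq}
R:=\rho^2\ \text{is $T$-periodic},\quad \dot\phi=1/R,\quad \phi(0)=0,\quad \phi(t+T)=\phi(t)+\alpha .
\end{equation}
The increment is $\alpha$ because $\phi(NT)=\pi$. Write $R_0=R(0)$. From $\ddot\rho+q\rho=\rho^{-3}$ we get $q\dot R=-\frac{d}{dt}(\rho^{-2}+\dot\rho^2)$, and therefore
\begin{equation}\label{mass}
0=\int_0^Tq\dot R\,dt=\int_0^\infty p\dot R\,dt=\int\big(R(\sigma)-R_0\big)\,d\mu(\sigma).
\end{equation}

Although the pulse is discontinuous, the functions $\X$ and $\Y$ are differentiable. The following lemma is proved in Appendix C.

\begin{lemma}\label{reg}
Near the constant sequence $T$ in $\ell^\infty$, the functions $\X$ and $\Y$ are $C^1$, and their derivatives are given by their sequences of partial derivatives. For some $r_0>1$ these sequences are finite and continuous in the norm $\|\lambda\|_*=\sum_{k\ge0}|\lambda_k|r_0^k$. The function $\Pi$ is $C^1$ near $T$.
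\end{lemma}

We record three elementary facts about the neighbourhood of the splay state.
\begin{itemize}
\item[(E1)] For small $\epsilon$, a state within $\epsilon$ of the splay state produces a next spike, and the new state is within $C\epsilon$.
\item[(E2)] Once every neuron has fired, the phases are Lipschitz functions of the past intervals, with exponentially decaying weights.
\item[(E3)] A train with intervals close to $T$ and with $\Y=0$ at every index is the firing pattern of a solution of \eqref{model}.
\end{itemize}
Indeed, by (H) a change of the intervals alters $q$, in $L^1$ on a bounded window, by at most an exponentially weighted sum of the changes. Gronwall's inequality for $\dot\theta_j=1-\cos\theta_j+(1+\cos\theta_j)q$, whose threshold is crossed with speed $2$, gives (E1) and (E2). In (E3), continuity shows that $t_{n+N}$ is the first zero of $U(\cdot,t_n)$ after $t_n$, so we may take $u_j=U(\cdot,t_j)$ for $N$ consecutive indices $j$.

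\section{Linear Stability Analysis for Nonincreasing Pulses}
\subsection{Linearized Poincar\'e map}
Displace the firing times to $nT+\xi_n$, so that the intervals change by $\eta_n=\xi_{n+1}-\xi_n$. By Lemma~\ref{reg} it is enough to treat displacements that vanish in the distant past, and we keep $f$ unchanged there. To first order,
\[
\delta q=\sum_j\xi_j\int(\delta_{jT+\sigma}-\delta_{jT})\,d\mu(\sigma),\qquad
\delta f(t)=-\int_{-\infty}^tU(t,t')f(t')\,\delta q(t')\,dt' .
\]
By \eqref{Uf}, the argument of $f$ at a fixed time $t$ changes by
\[
\im\frac{\delta f(t)}{f(t)}=\int_{-\infty}^tR(t')\sin^2\big(\phi(t)-\phi(t')\big)\,\delta q(t')\,dt' .
\]

Let $\nu$ be the image of the measure $R_0R(\sigma)\,d\mu(\sigma)$ under $\sigma\mapsto\psi=\phi(\sigma)$. It is positive and has an exponentially decaying tail. By \eqref{mass} its total mass is $R_0^2\int d\mu$. Resonance means that $\nu$ is concentrated on the multiples of $\pi$. Put $V(\psi)=\sin^2\psi$ for $\psi\ge0$ and $V(\psi)=0$ for $\psi<0$. Adding the term $\xi_n/R_0$ due to the displacement of $t_n$ itself, we obtain
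\begin{equation}\label{dphi}
R_0\,\delta\varphi_n=\xi_n-\sum_{k\ge1}g_k\xi_{n-k},\qquad g_k=\int\big[V(k\alpha)-V(k\alpha-\psi)\big]\,d\nu(\psi).
\end{equation}

Let $E$ denote the shift $n\mapsto n+1$. We apply $E-2\cos2\alpha+E^{-1}$ to \eqref{dphi}. This replaces $V$ by the nondecreasing function
\[
L(\psi)=V(\psi+\alpha)-2\cos2\alpha\,V(\psi)+V(\psi-\alpha)=
\begin{cases}
0,&\psi\le-\alpha,\\
\sin^2(\alpha+\psi),&-\alpha\le\psi\le0,\\
2s^2-\sin^2(\alpha-\psi),&0\le\psi\le\alpha,\\
2s^2,&\psi\ge\alpha .
\end{cases}
\]
For $\psi>0$ write
\[
\psi=M\alpha+\beta,\quad M\in\mathbb Z,\quad 0\le\beta<\alpha,\qquad a=\sin\beta,\quad b=\sin(\alpha-\beta).
\]
Then $s^2=a^2+b^2+2abc$, and
\begin{equation}\label{Wpsi}
\begin{split}
W_\psi(z)&:=\sum_{k\ge0}\big[L(k\alpha)-L(k\alpha-\psi)\big]z^{-k}\\
&\phantom{:}=s^2+2s^2\sum_{k=1}^Mz^{-k}-b^2z^{-M}+a^2z^{-M-1}.
\end{split}
\end{equation}
The result is $R_0(E-2\cos2\alpha+E^{-1})\delta\varphi=D(E)\xi$, with
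\begin{equation}\label{D}
D(z)=z+z^{-1}-2\cos2\alpha-W(z),\qquad W(z)=\int W_\psi(z)\,d\nu(\psi).
\end{equation}
The coefficients of $W$ are nonnegative and decay exponentially, so $D$ is analytic on a neighbourhood of $\{|z|\ge1\}$.

Differentiation at $\varphi_n=n\alpha$ gives
\[
\delta\chi_n=-2\cot\alpha\,(E-1)(E^2-2\cos2\alpha\,E+1)\,\delta\varphi_n,\qquad
\delta\Y=-R_0(E^N-1)\,\delta\varphi_n .
\]
Since $z^N-1=(z-1)(z^2-2z\cos2\alpha+1)\,Q(z)$ with $Q(z)=\prod_{k=2}^{N-2}(z-e^{2\pi ik/N})$, we conclude that
\begin{equation}\label{lin}
\delta\chi_n=-\frac{2\cot\alpha}{R_0}\,D(E)\eta_{n+1},\qquad
\delta\Y(\mathbf T_{n+N-1})=-Q(E)D(E)\eta_{n+1}.
\end{equation}

To identify $\Gamma$, take $\eta_n\equiv1$. Along regular trains, $U(NT,0)$ then has $T$-derivative $-Q(1)D(1)=-ND(1)/(4s^2)$. On the other hand $U(\Pi(T),0)=0$, and at the splay state the slope of $U(\cdot,0)$ at this zero is $-1$. So the same derivative equals $\Pi'(T)-N$. Therefore
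\begin{equation}\label{Gamma}
D(1)=4s^2(1-\Gamma),\qquad 2\Gamma=\frac{W(1)}{2s^2}=\int m\,d\nu,
\end{equation}
where
\begin{equation}\label{m}
m=\frac{W_\psi(1)}{2s^2}=M+\frac12+\frac{a^2-b^2}{2s^2}=M+\frac{a(a+cb)}{s^2}.
\end{equation}

\subsection{Floquet multipliers}
The nonzero multipliers are the numbers $z$ for which $\eta_n=z^n$ solves the linearized map $\delta\Y=0$. By \eqref{lin} they are the zeros of $Q(z)D(z)$, counted with multiplicity. This proves the first sentence of Theorem~\ref{main}(i), with no assumption on stability or overlaps. The zeros of $D$ are controlled by the following result, proved in Appendix B.

\begin{proposition}\label{roots}
Let $N\ge3$. Let $\nu$ be a finite positive measure on $(0,\infty)$ with an exponentially decaying tail, not concentrated on the multiples of $\pi$, and such that $\int m\,d\nu<2$. Then the function $D$ in \eqref{D} has no zero with $|z|\ge1$.
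\end{proposition}

This settles the non-resonant case of (i). In the resonant case \eqref{dphi} gives $g_k=\sin^2(k\alpha)\,\nu\big((k\alpha,\infty)\big)$. These numbers are nonnegative and decay exponentially, and
\begin{equation}\label{Dres}
D(z)=(z+z^{-1}-2\cos2\alpha)\Big(1-\sum_{k\ge1}g_kz^{-k}\Big).
\end{equation}
By \eqref{Gamma}, $\sum g_k=\Gamma$. If $\Gamma<1$, the second factor has no zero with $|z|\ge1$, and the first contributes the simple zeros $e^{\pm2\pi i/N}$. This completes (i).

If $\Gamma>1$, then $D(1)<0$ while $D(z)\to+\infty$ as $z\to+\infty$. So there is a real multiplier $z_0>1$. The rest of (iii) is proved in Appendix C.

\paragraph{Step pulses.}
Write $T_s=MT+T_0$ with $0\le T_0<T$, and $T_1=T-T_0$, as in \cite{DKTG}. (This notation is used only here and in Appendix A.) Then $q$ equals $q_1=(M+1)J-1$ on $[0,T_0)$ and $q_0=MJ-1$ on $[T_0,T)$. Put
\begin{equation}\label{AB}
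A=U(T_0,0)=\frac{\sin(\sqrt{q_1}\,T_0)}{\sqrt{q_1}},\qquad B=U(T,T_0)=\frac{\sin(\sqrt{q_0}\,T_1)}{\sqrt{q_0}},
\end{equation}
read as entire functions of $q_0$ and $q_1$. By \eqref{mass}, $R(T_0)=R_0$. Thus $\nu$ is a point mass of weight $JR_0^2$, and $A=R_0a$, $B=R_0b$. With $S^2=A^2+B^2+2cAB$, the equation $D=0$ becomes
\[
z^M(z^2-2z\cos2\alpha+1)=J\Big[S^2\Big(z^{M+1}+2\sum_{k=1}^Mz^k\Big)-B^2z+A^2\Big].
\]
Its $M+2$ roots and the $N-3$ roots of $Q$ are, for $T_0>0$, the $N+M-1$ multipliers of \cite{DKTG}. Indeed, the variables used there are functions of finitely many past intervals and determine the following ones. The two compositions of these correspondences are iterates of the two maps, so the Jacobians have the same nonzero eigenvalues.

\section{Lyapunov Stability and the Family of Periodic Solutions}
We now prove Theorem~\ref{main}(ii), so $\Gamma<1$ in this section. Because of the neutral multipliers, the linearization does not decide stability by itself. We show instead that the deviation from $N$-periodicity obeys a homogeneous equation with no neutral mode. We then apply the following perturbation lemma, proved in Appendix C.

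\begin{lemma}\label{decay}
Suppose that $\|\lambda\|_*<\infty$, $\lambda_0\ne0$, and $\sum_k\lambda_kz^{-k}\ne0$ for $|z|\ge1$. There are $r\in(1,r_0)$ and $\epsilon_0,C>0$ with the following property. If a bounded sequence $(d_n)_{n\le n_1}$ satisfies
\begin{equation}\label{rec}
\sum_{k\ge0}\lambda^{(n)}_kd_{n-k}=0,\qquad\|\lambda^{(n)}-\lambda\|_*\le\epsilon_0\qquad(0\le n\le n_1),
\end{equation}
then $|d_n|\le Cr^{-n}\sup_{k<0}|d_k|$ for $0\le n\le n_1$.
\end{lemma}

Consider a solution, for as long as all its intervals stay within a small fixed distance $\epsilon_1$ of $T$.

\paragraph{Non-resonant case.}
Put $d_n=T_{n+N+2}-T_{n+2}$. By \eqref{map}, $\X(\mathbf T_{n+N+2})-\X(\mathbf T_{n+2})=0$ for $n\ge0$. The mean value formula turns this into \eqref{rec}, where $\lambda^{(n)}$ is an average of gradients of $\X$. By Lemma~\ref{reg}, if $\epsilon_1$ is small, $\lambda^{(n)}$ is close to the gradient $\lambda$ at the splay state. By \eqref{lin}, $\sum\lambda_kz^{-k}$ is a nonzero multiple of $D(z)/z$. So Proposition~\ref{roots} shows that Lemma~\ref{decay} applies.

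\paragraph{Resonant case.}
Let $\tilde t$ be any train with $\tilde t_{j+N}=\tilde t_j+NT$. Every half-open window of length $kNT$ contains exactly $kN$ of its spikes. Hence it generates the same constant current as the splay state, and it satisfies $\Y=0$.

Put $d_n=t_{n+N}-t_n-NT$. Given $n\ge0$, let $\tilde t$ be the train of this kind that contains $t_n,\dots,t_{n+N-1}$. Its intervals are within $N\epsilon_1$ of $T$. Moreover,
\[
t_{n+N}-\tilde t_{n+N}=d_n,\qquad t_j-\tilde t_j=-\sum_{i\ge0,\ j+iN<n}d_{j+iN}\quad(j<n).
\]
Both trains satisfy $\Y(\mathbf T_{n+N-1})=0$, so the mean value formula gives a relation of the form \eqref{rec}. Each $\lambda^{(n)}_k$ is a sum, with fixed coefficients $0,\pm1$, of the entries of index at least $k$ of an averaged gradient of $\Y$. This operation is bounded for $\|\cdot\|_*$. At the splay state \eqref{dphi} gives $\delta\Y=-(d_n-\sum_kg_kd_{n-k})$. By \eqref{Dres} and the lines following it, Lemma~\ref{decay} applies again. Note that here $T_{n+N}-T_n=d_{n+1}-d_n$.

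\paragraph{Stability and convergence.}
Let the initial state be within $\epsilon$ of the splay state. By (E1), $|T_k-T|\le C\epsilon$ for $k<2N$. In both cases, if all intervals up to $T_n$ are within $\epsilon_1$ of $T$, Lemma~\ref{decay} gives
\begin{equation}\label{cauchy}
|T_k-T_{k-N}|\le C\epsilon\,r^{-k}\qquad(0\le k\le n).
\end{equation}
Summing along residue classes modulo $N$, we get $|T_k-T|\le C_1\epsilon$ for all $k\le n$, with $C_1$ independent of $n$. By (E2) and (E1), the next interval exists and is within $C_2\epsilon$ of $T$, again with $C_2$ independent of $n$. For small $\epsilon$ we have $C_2\epsilon\le\epsilon_1$, and the induction continues for ever. Together with (E2), this is Lyapunov stability.

By \eqref{cauchy} there is an $N$-periodic sequence $T_n^\infty$ with $|T_n-T_n^\infty|\le C\epsilon r^{-n}$. It satisfies $\Y=0$ by Lemma~\ref{reg}, and so defines a periodic solution by (E3). After a suitable time shift of this solution, the firing times converge exponentially to its firing times, and by (E2) so do the phases.

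\paragraph{The family.}
In the resonant case $d_n\to0$. The limits are then exactly the nearby trains with $t_{n+N}=t_n+NT$, which form a family of dimension $N-1$ up to time shifts.

In the non-resonant case, consider the map sending an $N$-periodic sequence of intervals to $(\chi_0,\dots,\chi_{N-1})$. By \eqref{lin} its Jacobian at the splay state is circulant, and its eigenvalues are nonzero multiples of $D(e^{2\pi ik/N})\ne0$. So it is a local $C^1$ diffeomorphism of $\mathbb R^N$. The sequence satisfies $\Y=0$ at every index if and only if the lines $\mathbb Rf(t_n)$ repeat with period $N$.

Three consecutive lines and a cross-ratio determine the next line. Fix the lines $0,1,2$ by a linear map. Then $\chi_0,\dots,\chi_{N-4}$ place the lines $3,\dots,N-1$. The lines repeat exactly when the last three cross-ratios bring the lines $N,N+1,N+2$ onto the lines $0,1,2$. This prescribes those three as smooth functions of the others. Hence the periodic solutions form a $C^1$ manifold with coordinates $\chi_0,\dots,\chi_{N-4}$, and each nearby solution converges to the member having its own cross-ratios. This completes the proof of (ii).

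\section{Conclusions}
For nonincreasing excitatory pulses and $\Gamma\ne1$, the response of one neuron to regular input decides the Lyapunov stability of a splay state, at every size $N\ge3$. For step pulses this confirms the picture of one stable and at most one unstable branch found numerically in \cite{DKTG}. At the amplitudes \eqref{resJ} the stable state has two additional neutral directions.

Monotonicity cannot simply be dropped. Take $N=3$, $T=\pi/(3\sqrt2)$ and the delayed pulse $p=3\cdot\mathbf 1_{[T,2T)}$. The regular train gives $q\equiv2$ and is a splay state. The computation of \S4.1 does not use the sign of $\mu$, and it yields $\nu=\frac32(\delta_{2\alpha}-\delta_\alpha)$ and $W=\frac98(z^{-1}+z^{-2})$. Thus $\Gamma=\frac34$. But the roots of $z^2D(z)=z^3+z^2-\frac18z-\frac98$ have product $\frac98$, so one of them lies outside the unit circle.

Our convergence statement is local, and we do not describe the boundary between sustained firing and rest. We also leave undecided the nonlinear stability in the borderline case $\Gamma=1$ and for $\delta$-pulses.

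\appendix
\section{Existence and number of splay states}
Put $F(T)=\Pi(T)-NT$. The zeros of $U(\cdot,0)$ are simple, so $F$ is continuous with values in $(-\infty,\infty]$. For the regular train $I\le p(0)+G/(NT)$. Sturm comparison gives $\Pi(T)\ge\pi\,(p(0)+G/(NT))^{-1/2}$, so $F>0$ for small $T$. At a zero of $F$ we have $F'=N(\Gamma-1)$.

\subsection{Nonincreasing pulses}
\begin{proof}[Proof of Theorem~\ref{exist}]
At a splay state, multiply \eqref{hill} for $f$ by $\bar f$ and integrate over an interval of length $T$ starting at a maximum of $R$. The boundary terms cancel, and we obtain a Lyapunov-type inequality:
\[
\frac GN\max R\ge\int I|f|^2=\int\big(|\dot f|^2+|f|^2\big)\ge\int\Big|\frac{d}{dt}f^2\Big|\ge|e^{2i\alpha}-1|\max R .
\]
Thus $G\ge2Ns$.

Next suppose that $F(T)\ge0$. Then $U(\cdot,0)>0$ on $(0,NT)$. By Jacobi's criterion, $\int_0^{NT}(\dot w^2-qw^2)\,dt\ge0$ for $w=\sin(\pi t/(NT))$. Since $\sum_{k=0}^{N-1}w(t+kT)^2=N/2$ and $\int_0^Tq=G/N-T$, this reads
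\begin{equation}\label{mf}
G\le NT+\frac{\pi^2}{NT}.
\end{equation}
Consequently, if $G>\ell+\pi^2/\ell$, then $F(\ell/N)<0$, and there is a splay state with $NT<\ell$. The choice $\ell=\pi$ gives existence for $G>2\pi$.

It remains to bound $\Gamma$. At a splay state, for $0\le t-t'\le T$, we have $0\le U(t,t')\le\sinh(t-t')$, because $q\ge-1$. Let $\sigma=MT+\sigma_0$ with $0\le\sigma_0<T$, and $\psi=\phi(\sigma)$. By \eqref{Uf} and \eqref{floq},
\[
sR\le\sinh T,\qquad \rho(0)\rho(\sigma)\,a\le\sinh\sigma_0,\qquad\rho(0)\rho(\sigma)\,b\le\sinh(T-\sigma_0).
\]
Since $\sinh$ is convex and superadditive on $[0,\infty)$, \eqref{m} gives
\[
s^2R_0R(\sigma)\,m\le M\sinh^2T+\sinh\sigma_0\big(\sinh\sigma_0+\sinh(T-\sigma_0)\big)\le\frac\sigma T\sinh^2T .
\]
Integrating against $\mu$ and using \eqref{Gamma} and \eqref{mf}, we find
\[
\Gamma\le\frac{\sinh^2T}{2s^2}\,\frac G{NT}\le\frac12\Big(\frac{\sinh T}T\Big)^2\Big(\frac\alpha{\sin\alpha}\Big)^2\Big(1+\frac{(NT)^2}{\pi^2}\Big).
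\]
For (a) take $\ell=3/2$, so that $\ell+\pi^2/\ell<8.1$. Then $T\le1/2$ and $\alpha\le\pi/3$, and $\Gamma\le\frac12\cdot1.087\cdot1.463\cdot1.228<1$. For (b) choose $\ell<\pi$ with $\ell+\pi^2/\ell<G$. The bound increases with $T$, and its value at $T=\ell/N$ tends to $\frac12(1+\ell^2/\pi^2)<1$ as $N\to\infty$.
\end{proof}

\subsection{Step pulses}
\begin{proof}[Proof of Theorem~\ref{step}]
For any $T>0$ let $\Delta(T)$ be half the trace of the shift $\mathcal S$ for the regular train. With the notation \eqref{AB} and $\bar q=(q_0+q_1)/2$,
\[
\Delta=\cos(\sqrt{q_1}\,T_0)\cos(\sqrt{q_0}\,T_1)-\bar qAB .
\]
Denote by $\partial_0,\partial_1$ the derivatives with respect to $T_0,T_1$. Then
\[
\partial_0^2\Delta=-q_1\Delta,\qquad\partial_1^2\Delta=-q_0\Delta,\qquad\partial_0\partial_1\Delta=-\bar q\Delta-\tfrac14J^2AB .
\]
Where $M$ is constant, $d/dT=(M+1)\partial_1-M\partial_0$. Since $Mq_1-(M+1)q_0=1$, we get
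\begin{equation}\label{convex}
\Delta''=\Delta+\tfrac12M(M+1)J^2AB .
\end{equation}
At a junction $T=T_s/M$, both one-sided first derivatives equal $(1-MJ/2)\sin(\kappa T)/\kappa$, where $\kappa^2=MJ-1$. So $\Delta$ is $C^1$. If $F(T)\ge0$, then $A,B\ge0$, because no nontrivial solution vanishes twice in $[0,\Pi(T))$. In that case \eqref{convex} gives $\Delta''\ge\Delta$, in the one-sided sense at junctions.

The recurrence $U((k+1)T,0)=2\Delta\,U(kT,0)-U((k-1)T,0)$ gives
\[
U(NT,0)=U(T,0)\,P(\Delta),\qquad\text{where } P(\cos\vartheta)=\sin N\vartheta/\sin\vartheta .
\]
The polynomial $P$ satisfies $P(c)=0$ and $P'(c)>0$. Hence $\Delta\ne c$ wherever $F>0$. At a zero of $F$ we have $\Delta=c$ by \eqref{floq}, and $\Delta'$ has the sign of $\Gamma-1$. Near such a zero, $\Delta-c$ has the sign of $F$.

We claim that if $F(T_*)=0$ and $\Delta'(T_*)\ge0$, then $F>0$ on $(T_*,\infty)$. Since $\Delta''(T_*+)\ge c>0$, we have $\Delta>c$ and $F>0$ just to the right of $T_*$. Suppose there is a next zero $T_{**}$. Between the two zeros $F>0$, hence $\Delta>c$, hence $\Delta''>0$. It follows that $\Delta(T_{**})>c$, a contradiction.

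At the smallest zero of $F$, if there is one, $\Gamma\le1$. If $\Gamma=1$ there, the claim shows that $F\ge0$ everywhere and that there is no other zero. If $\Gamma<1$, then $F<0$ up to the next zero. If that zero exists, it has $\Delta'\ge0$ and is therefore the last one. It cannot have $\Delta'=0$, since it would be a strict local minimum of $\Delta$, whereas $F<0$ on its left. So it has $\Gamma>1$.

Let $J_c$ be the infimum of the amplitudes for which $F$ takes a negative value. The bounds on $J_c$ follow from the proof of Theorem~\ref{exist}, with $G=NJT_s$. By Sturm comparison, $\Pi(T)$ is nonincreasing in $J$, and strictly decreasing where finite. Hence $F$ has no zero for $J<J_c$ and takes a negative value for $J>J_c$. At $J=J_c$, continuity in $J$ gives $F\ge0$. The previous paragraph now gives the stated count.

Finally, if $T_s=kNT$, the current is the constant $kNJ$. The splay condition is then $kNJ-1=(k\pi/T_s)^2$. In that case $R\equiv T_s/(k\pi)$ and $m=kN$, so
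\[
2\Gamma=kNJR^2=1+\big(T_s/(k\pi)\big)^2 .
\]
This state has $\Gamma<1$ exactly when $k>T_s/\pi$, which proves \eqref{resJ}.
\end{proof}

\section{Location of the Floquet multipliers}
\begin{proof}[Proof of Proposition~\ref{roots}]
We first exclude zeros on the unit circle. We have $D(1)=2s^2(2-\int m\,d\nu)>0$. By symmetry it suffices to consider $z=e^{i\omega}$ with $0<\omega\le\pi$. Put
\[
x=\cos(\omega/2),\qquad y=\sin(\omega/2),\qquad\delta=c^2-x^2=y^2-s^2,
\]
so that $D(z)=-4\delta-W(z)$.

\emph{Step 1: an identity.} Multiplying \eqref{Wpsi} by $e^{i\omega/2}-e^{-i\omega/2}$ gives
\begin{equation}\label{H}
2iy\,W_\psi=2s^2x-H_\psi(\omega),
\end{equation}
where
\begin{align}
H_\psi(\omega)&=e^{-i(M+\frac12)\omega}\big[b^2e^{i\omega}+(2s^2-a^2-b^2)+a^2e^{-i\omega}\big]\label{H1}\\
&=2e^{-i(M+\frac12)\omega}\big[s^2x^2+2abc\,y^2-i(a^2-b^2)xy\big].\label{H2}
\end{align}
From $s^2=a^2+b^2+2abc$ we have
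\begin{equation}\label{diff}
(a^2-b^2)^2=s^4-4s^2ab(c+ab).
\end{equation}
Inserting this in \eqref{H2} yields $|H_\psi|^2=4s^4x^2+16a^2b^2y^2\delta$. By \eqref{H}, this is equivalent to
\begin{equation}\label{key}
|W_\psi|^2+2s^2\,\frac xy\,\im W_\psi=4a^2b^2\delta .
\end{equation}
Also, $2ab=\cos(2\beta-\alpha)-c$ and $a^2-b^2=s\sin(2\beta-\alpha)$, so \eqref{H2} gives
\begin{equation}\label{H0}
H_\psi(2\alpha)=2s^2c\,e^{-2i\psi}.
\end{equation}
In particular, $W_\psi(e^{2i\alpha})=0$ exactly when $\psi\in\pi\mathbb Z$.

Suppose now that $D(z)=0$. Then $W(z)=-4\delta$ is real, and integration of \eqref{key} gives
\begin{equation}\label{int}
\int W_\psi\,d\nu=-4\delta,\qquad\int|W_\psi|^2\,d\nu=4\delta\int a^2b^2\,d\nu .
\end{equation}

\emph{Step 2: the range $\omega\le2\alpha$.} Here $\delta\le0$. The second relation in \eqref{int} forces $W_\psi=0$ almost everywhere, and the first then gives $\omega=2\alpha$. Hence $\nu$ is concentrated on $\pi\mathbb Z$, contrary to the hypothesis.

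\emph{Step 3: a zero with $\omega>2\alpha$ has small $\delta$.} Now $\delta>0$. For $\psi<\alpha$ we have $W_\psi=s^2-b^2+a^2e^{-i\omega}$. Thus $\re W_\psi\ge0$ and $\im W_\psi\le0$, and \eqref{key} gives $|W_\psi|^2\ge4a^2b^2\delta$. Let $\nu_1$ be the restriction of $\nu$ to $\psi\ge\alpha$, where $m\ge M\ge1$, and put $Z=\int a^2b^2\,d\nu_1$. Then \eqref{int} and the hypothesis imply
\begin{equation}\label{three}
4\delta\le\int|W_\psi|\,d\nu_1,\qquad\int|W_\psi|^2\,d\nu_1\le4\delta Z,\qquad\int d\nu_1\le\int m\,d\nu_1\le2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{dZ}
0<2\delta\le Z .
\end{equation}

Let $h=(1-c)/2\le\frac14$ and $\tau=(a^2-b^2)/s^2$. From $s^2\ge2ab(1+c)$ we get $ab\le h$. Since $s^2=4h(c+h)$, \eqref{diff} gives
\[
1-\tau^2=\frac{ab(c+ab)}{h(c+h)}\ge\frac{a^2b^2}{h^2}.
\]
For $M\ge1$ we have $m\ge(3+\tau)/2$. Moreover $1-\tau^2\le\frac38(3+\tau)$, because $8\tau^2+3\tau+1>0$. Therefore $a^2b^2\le\frac34h^2m$, and \eqref{three} and \eqref{dZ} give $\delta\le\frac34h^2$. Using $c\ge\frac12$, we conclude that
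\begin{equation}\label{small}
\delta\le\frac3{64},\qquad x^2\ge\frac{13}{64}>\Big(\frac9{20}\Big)^2,\qquad\frac{y^2}{s^2}\le1+\frac{3(1-c)}{16(1+c)}\le\frac{17}{16}.
\end{equation}

\emph{Step 4: small $\delta$ is impossible.} Let $M\ge1$ and $\beta_*=\min(\beta,\alpha-\beta)$. Since $\pi\mathbb Z\subset\alpha\mathbb Z$, the angle $2\psi$ is at distance at least $2\beta_*$ from $2\pi\mathbb Z$, and $2\beta_*\le\pi/3$. Also $ab=\sin\beta_*\sin(\alpha-\beta_*)\le\frac s2\sin2\beta_*$. By \eqref{H0},
\[
\operatorname{dist}\big(H_\psi(2\alpha),[0,\infty)\big)\ge2s^2c\sin2\beta_*\ge4sc\,ab .
\]
The three coefficients in \eqref{H1} are nonnegative, so
\[
|H_\psi'|\le b^2(M-\tfrac12)+(2s^2-a^2-b^2)(M+\tfrac12)+a^2(M+\tfrac32)=2s^2m .
\]
Furthermore $c-x\ge\frac s2(\omega-2\alpha)$, that is, $\omega-2\alpha\le2\delta/(s(c+x))$. Since $2s^2x\ge0$, \eqref{H} now gives
\[
2y|W_\psi|\ge\operatorname{dist}\big(H_\psi(\omega),[0,\infty)\big)\ge4sc\,ab-\frac{4sm\delta}{c+x}.
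\]
Equivalently,
\[
ab\le\frac y{2sc}\,|W_\psi|+\frac{m\delta}{c(c+x)} .
\]
Multiply by $ab$ and integrate against $\nu_1$. We use Cauchy--Schwarz in the first term and $ab\le h$ in the second. With \eqref{three}, \eqref{dZ} and \eqref{small},
\[
Z\le\Big(\frac{y\sqrt\delta}{sc}+\frac h{c(c+x)}\Big)Z\le\Big(\frac{\sqrt{51}}{16}+\frac{10}{19}\Big)Z\le0.98\,Z .
\]
This contradicts $Z>0$. Hence $D$ has no zero on the unit circle.

\emph{Step 5: no zeros outside.} For $0<\varepsilon\le1$ the measure $\varepsilon\nu$ satisfies the same hypotheses. So $D_\varepsilon=z+z^{-1}-2\cos2\alpha-\varepsilon W$ has no zero on the circle. Its zeros in $|z|\ge1$ are uniformly bounded, since $|W|\le W(1)$ there. By the argument principle their number does not depend on $\varepsilon$.

As $\varepsilon\to0$, such zeros can accumulate only at $e^{\pm2i\alpha}$. Near $e^{2i\alpha}$ there is exactly one zero $z(\varepsilon)$, and
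\[
\frac d{d\varepsilon}\log|z(\varepsilon)|\Big|_{\varepsilon=0}=\frac{\im W(e^{2i\alpha})}{2\sin2\alpha}.
\]
By \eqref{key} with $\delta=0$, we have $\im W(e^{2i\alpha})=-(2sc)^{-1}\int|W_\psi(e^{2i\alpha})|^2d\nu<0$. Thus $z(\varepsilon)$ and its conjugate lie inside the circle for small $\varepsilon>0$, and the number of zeros outside is zero.
\end{proof}

\section{Regularity, decay and instability}
\begin{proof}[Proof of Lemma~\ref{reg}]
The value $U(t,t')$ is a $C^1$ function of $t$, $t'$ and $q\in L^1_{\rm loc}$. Its change under a change of $q$ is $-\int K\,\delta q+O(\|\delta q\|_{L^1}^2)$, where $K(u)=U(t,u)U(u,t')$ on $[t',t]$ and $K=0$ elsewhere. The function $K$ is continuous on $\mathbb R$, since it vanishes at $t'$ and at $t$.

Displacing one spike $t_j$ by $\xi$ changes $q$ by $O(|\xi|)$ in $L^1$, and
\[
\int K(u)\,p(u-t_j)\,du=\int\!\!\int_{t_j}^{t_j+\sigma}K(u)\,du\,d\mu(\sigma).
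\]
Hence, at fixed $t$ and $t'$,
\[
\frac{\partial U(t,t')}{\partial t_j}=\int\big[K(t_j)-K(t_j+\sigma)\big]\,d\mu(\sigma).
\]
This expression is continuous in all variables. For $t_j<t'$ it is bounded by $Cp(t'-t_j)$.

Now let $t'$ be a firing time and hold it fixed. Changing an earlier interval displaces all the spikes before that interval. If all intervals exceed $T/2$, the derivative with respect to the $k$-th most recent interval is therefore a uniformly convergent sum of continuous functions, bounded by $Ce^{-\gamma kT/2}$. By (H), $U(t,t')$ is also continuous under pointwise convergence of the intervals within our neighbourhood. So the mean value formula extends from finitely supported increments to bounded ones.

The functions $\X$ and $\Y$ are smooth functions of finitely many such values of $U$. The assertions about them follow by dominated convergence, for any $1<r_0<e^{\gamma T/2}$. The assertion about $\Pi$ follows from the implicit function theorem.
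\end{proof}

\begin{proof}[Proof of Lemma~\ref{decay}]
The function $(\sum\lambda_kz^{-k})^{-1}=\sum\tilde\lambda_kz^{-k}$ is analytic on a neighbourhood of $\{|z|\ge1\}\cup\{\infty\}$. So $\Lambda=\sum|\tilde\lambda_k|r^k$ is finite for some $r\in(1,r_0)$. Put $S_+=\max_{0\le n\le n_1}r^n|d_n|$ and $S_-=\sup_{k<0}|d_k|$. By \eqref{rec},
\[
h_n:=\sum_{k=0}^n\lambda_kd_{n-k}=\sum_{k=0}^n(\lambda_k-\lambda_k^{(n)})d_{n-k}-\sum_{k>n}\lambda^{(n)}_kd_{n-k}.
\]
Thus $r^n|h_n|\le\epsilon_0S_++(\|\lambda\|_*+\epsilon_0)S_-$. Since $d_n=\sum_{k=0}^n\tilde\lambda_kh_{n-k}$, we get
\[
S_+\le\Lambda\big(\epsilon_0S_++(\|\lambda\|_*+\epsilon_0)S_-\big).
\]
It suffices to take $\epsilon_0=1/(2\Lambda)$.
\end{proof}

\begin{proof}[Proof of the instability in Theorem~\ref{main}(iii)]
We use the Lyapunov--Perron construction. Let $z_0>1$ be the zero of $D$ found in \S4.2. Choose $r\in(1,z_0)$ such that $QD$ has no zero on $|z|=r$. Let $\mathcal B$ be the space of real sequences $(\eta_n)_{n\le0}$ with norm $\sup_nr^{-n}|\eta_n|$, and write
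\[
\Y(T+\eta_n,T+\eta_{n-1},\dots)=(\mathcal L\eta)_n+\mathcal N(\eta)_n ,
\]
where $\mathcal L$ is the linear part. We have $\mathcal N(0)=0$. By Lemma~\ref{reg}, the Lipschitz constant of $\mathcal N$ on a ball about $0$ in $\mathcal B$ tends to zero with the radius.

By \eqref{lin}, $\mathcal L$ is a convolution involving only present and past indices, with symbol $-z^{2-N}Q(z)D(z)$. It has a bounded right inverse $\mathcal R$ on $\mathcal B$: extend a sequence by zero, convolve it with the Laurent coefficients of the reciprocal symbol on $|z|=r$, and restrict to $n\le0$. The kernel of $\mathcal L$ contains $\zeta=(z_0^n)_{n\le0}\in\mathcal B$.

For small $\epsilon>0$, the contraction principle gives a solution of $\eta=\epsilon\zeta-\mathcal R\mathcal N(\eta)$ in the ball of radius $2\epsilon$. This $\eta$ is nonzero and satisfies $\mathcal L\eta+\mathcal N(\eta)=0$. By (E3) and (E2) it defines a solution of the network that differs from the splay state but tends to it as $n\to-\infty$. So there are states arbitrarily close to the splay state whose orbits reach a fixed positive distance from it.
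\end{proof}

\end{document}
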